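# On the Worst-Case Dependence between Extreme Sample Quantiles and the Median Absolute Deviation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bräutigam and Kratz obtained joint normal limits for a sample quantile of fixed order and several dispersion estimators. They expected the sample maximum to be asymptotically independent of the median absolute deviation (MedianAD) and of the mean absolute deviation (MAD). We determine how far this holds for iid samples, measuring dependence by the largest gap between the joint distribution function and the product of its marginals.

For the MedianAD and the $k$-th largest observation, with $k=o(n)$, we find the exact asymptotics of the supremum of this gap over all distributions. It vanishes if and only if $k=o(\sqrt n)$. For the maximum it has order $n^{-1/4}$, with a constant close to $0.0735$. The extremal distributions vary with $n$, whereas each fixed distribution gives $O(\sqrt{k/n})$. When arbitrary events replace half-lines, each fixed distribution gives $O(\sqrt k\,n^{-1/4})$, and one discrete distribution attains this order for odd $n$ and $k\le\sqrt n$. Finally, for a non-degenerate distribution with finite mean, the MAD is asymptotically independent of each of the two sample extremes exactly in the domain of attraction of the normal law.

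*AMS classification*: 60F05; 62G30; 62H20

## 1 Introduction and Notation

Bräutigam and Kratz [1] derived the joint limit of a sample quantile of fixed order $p\in(0,1)$ with the sample variance, the MAD and the MedianAD. They later treated dependent observations, see e.g. [2]. In their examples the limiting correlations vanish as $p\to1$. They relate this to the asymptotic independence of the sample extremes from the sample mean [3] and the sample variance [12]. For the MAD and the MedianAD they expect the same behaviour, but know of no general result ([1], Sections 1 and 3.1).

The closest earlier work is that of Falk and Reiss [7] on the approximate independence of extreme and central order statistics. For regular symmetric distributions, the MedianAD is asymptotically half the interquartile range [9], so [7] explains this case, as noted in [1]. More generally, the linear representations in [6], [13] and [17] reduce the qualitative question, under their assumptions, to one about sums and maxima. That question has been studied extensively, see [3], [11] and the recent note [18].

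Bounds on the dependence between order statistics hold for all parent distributions at once. The MedianAD is robust and is built from order statistics, so one might expect a universal bound of order $n^{-1/2}$ on its dependence with the maximum. We show that this is false. A universal bound does exist, but its order is $n^{-1/4}$, and we find the best asymptotic constant. For the $k$-th largest observation, uniform asymptotic independence ends when $k$ reaches the order $\sqrt n$, although the order of the quantile still tends to 1. These effects are not visible in a linear representation at a fixed distribution.

Section 2 states and discusses the results. Section 3 presents the distributions behind the lower bounds, and Section 4 concludes. The proofs are in the Appendix.

**Notation**

Let $X_1,\dots,X_n$ be iid copies of $X$, with distribution function $F$, quantile function $q(p)=\inf\{x:F(x)\ge p\}$ and order statistics $X_{(1)}\le\dots\le X_{(n)}$. Set $r=\lceil n/2\rceil-1$. As in [1], the sample median, MedianAD and MAD are

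$$\hat\nu_n=\frac{X_{(r+1)}+X_{(n-r)}}2,\qquad \hat\xi_n=\frac{W_{(r+1)}+W_{(n-r)}}2,\qquad \hat\theta_n=\frac1n\sum_{i=1}^n|X_i-\bar X_n|,$$

where $W_i=|X_i-\hat\nu_n|$. The $k$-th largest observation is $M_{n,k}=X_{(n-k+1)}$. It is the sample quantile of order $p$ when $k=n+1-\lceil np\rceil$.

For random variables $S$ and $T$, define

$$d(S,T)=\sup_{x,y}\big|\mathbb P(S\le x,T\le y)-\mathbb P(S\le x)\mathbb P(T\le y)\big|.$$

Let $d^*(S,T)$ be the same supremum with Borel sets in place of half-lines. Equivalently, $d$ is the supremum of $|\mathrm{Cov}(h_1(S),h_2(T))|$ over monotone $h_1,h_2$ with values in $[0,1]$, and $d^*$ is the supremum without monotonicity. Neither coefficient requires moments or a limit law, and $d\le d^*\le1/4$.

The standard normal distribution function and density are $\Phi$ and $\phi$. We also use

$$\gamma_k=\frac{k^{k+1}e^{-k}}{k!},\qquad\text{so that }\gamma_1=1/e\text{ and }\gamma_k\sim\sqrt{k/(2\pi)}\text{ as }k\to\infty .$$

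The rank $k\ge1$ may depend on $n$. Results for lower quantiles follow by replacing $X$ with $-X$.

## 2 Asymptotic Dependence of Extreme Quantiles and Dispersion Estimators

### 2.1 The MedianAD in the Worst Case

Set $\Delta_n(k)=\sup_F d(M_{n,k},\hat\xi_n)$, where the supremum is over all distributions on $\mathbb R$.

**Theorem 1.** *Let $n\to\infty$ with $k=o(n)$.*

*(a) If $k=o(\sqrt n)$, then*

$$\Delta_n(k)\sim K\,\gamma_k\,n^{-1/4},\qquad K=\max_{\tau>0}\frac{2\Phi(\tau)-1}{\sqrt{4\pi\tau}}\approx0.1999 .$$

*(b) If $k/\sqrt n\to\kappa\in(0,\infty]$, then $\Delta_n(k)\to\Psi(\kappa)$, where $\Psi(\infty)=1/8$ and, for finite $\kappa$,*

$$\Psi(\kappa)=\max_{\tau\ge\kappa}\frac{2\Phi(\tau)-1}{2\pi}\arcsin\sqrt{\frac{\kappa}{2\tau}} .$$

*Both statements remain true if the supremum is restricted to unimodal densities with bounded support.*

Thus, among ranks $k=o(n)$, asymptotic independence holds uniformly in $F$ exactly when $k=o(\sqrt n)$.

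### 2.2 The MedianAD for a Fixed Distribution

The next result shows that the extremal distribution in Theorem 1 must vary with $n$.

**Theorem 2.** *(a) For every $F$ there is a constant $C_F$ such that, for all $1\le k\le n$,*

$$d(M_{n,k},\hat\xi_n)\le C_F\sqrt{k/n}.$$

*(b) Let $F$ be continuous and symmetric about $\nu$, and set $\xi=q(3/4)-\nu$. Assume that $F$ has a positive derivative at $\nu$ and at $\nu\pm\xi$. Then, for $k=o(n)$,*

$$d(M_{n,k},\hat\xi_n)\sim\frac{\gamma_k}{\sqrt{2\pi n}} .$$

Once non-monotone functions of the estimators are allowed, the slower rate occurs for a single distribution.

**Theorem 3.** *(a) For every $F$ there is a constant $C_F$ such that, for all $1\le k\le n$,*

$$d^*(M_{n,k},\hat\xi_n)\le C_F\sqrt k\,n^{-1/4}.$$

*(b) There are a discrete distribution with bounded support and a constant $c_*>0$ such that, for all large odd $n$ and all $k\le\sqrt n$,*

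$$d^*(M_{n,k},\hat\xi_n)\ge c_*\sqrt k\,n^{-1/4}.$$

### 2.3 The MAD

For the MAD, a condition on the tails is unavoidable.

**Theorem 4.** *Let $X$ be non-degenerate with finite mean. The following are equivalent:*

1. *$F$ is in the domain of attraction of the normal law.*
2. *For every sequence $k=o(n)$, both $d(X_{(n-k+1)},\hat\theta_n)$ and $d(X_{(k)},\hat\theta_n)$ tend to 0.*
3. *Both $d(X_{(n)},\hat\theta_n)$ and $d(X_{(1)},\hat\theta_n)$ tend to 0.*

### 2.4 Discussion

**Remarks.** A normal pair with correlation $\rho$ has $d=\arcsin|\rho|/(2\pi)$. For symmetric distributions and $p\ge3/4$, Theorem 2 of [1] gives $\rho=\sqrt{(1-p)/p}$ for the MedianAD. Substituting $1-p=k/n$ suggests $d\approx\sqrt{k/n}/(2\pi)$. Our Theorem 2(b) justifies this when $k\to\infty$ and gives the correction for fixed $k$. Theorem 1 shows that even this order of magnitude is not uniform over unimodal distributions.

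For the maximum and the MedianAD, the best general bounds have the following orders. The last entry comes from Section 3.3.

| | Each fixed $F$ | Supremum over $F$ |
|---|---|---|
| Monotone functions ($d$) | $n^{-1/2}$ | $n^{-1/4}$ |
| Arbitrary functions ($d^*$) | $n^{-1/4}$ (attained for odd $n$) | no decay (odd $n$) |

**Conditions on the underlying distribution.** The upper bounds in Theorems 1, 2(a) and 3(a) allow atoms, gaps in the support and arbitrarily heavy tails. Theorem 4 allows an atom at the mean, and it does not assume that the extremes have a limit law.

**Methods.** We condition on the central order statistics. Apart from one boundary case for even $n$, the event $\hat\xi_n\le y$ then compares two independent binomial counts. One counts the observations above $\hat\nu_n+y$. The other counts the lower-half observations that are at least $\hat\nu_n-y$.

The largest observations matter most when the two counts have nearly the same small mean $b$. Their effect is then of order $\sqrt{k/b}$. The key step, inequality (8), shows that this balance can persist only while the median moves through about $b$ ranks. The median fluctuates over about $\sqrt n$ ranks, so the worst case has $b$ of order $\sqrt n$.

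The probabilistic tools are classical. In particular, the interpolation in Lemma 6 is a standard discrete analogue of Plackett's identity [16]. The sufficiency part of Theorem 4 combines the expansion of the MAD in [17] with a usual characteristic function argument.

## 3 Examples

### 3.1 An Extremal Unimodal Family

For $1/n\le\ell<1/3$, consider the density that vanishes outside three adjacent intervals and satisfies

$$f_{n,\ell}(x)=\begin{cases}\ell, & 1-\frac{1+\ell}{2\ell}\le x<1,\\[2pt] n(1-3\ell)/2, & 1\le x<1+\frac1n,\\[2pt] 1/n, & 1+\frac1n\le x\le1+\frac1n+n\ell .\end{cases}\tag{1}$$

It consists of a plateau, a narrow peak and a thin right tail of mass $\ell$. We have $F(0)=(1-\ell)/2$ and $F(1)=(1+\ell)/2$. For every $z\in[1/n,1]$,

$$F(z)-F(z-1)=\ell,\qquad 1-F(z+1)=\ell+O(1/n).\tag{2}$$

With $y=1$, the two counts therefore stay balanced wherever the sample median falls in $[1/n,1]$. Taking $\ell=\tau/\sqrt n$, where $\tau\approx1.40$ is the maximiser in the definition of $K$, attains the constant of Theorem 1(a).

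### 3.2 A Single Distribution with the Slow Rate

For Theorem 3(b), we take

$$\mathbb P(X=-5)=\frac12,\qquad \mathbb P\Big(X=\frac1i\Big)=\mathbb P\Big(X=3-\frac{\sqrt2}{i}\Big)=\frac1{i(i+1)}\quad(i\ge4).\tag{3}$$

When $n$ is odd and the sample median is positive, the MedianAD is typically the difference between a high order statistic and the median. Since $\sqrt2$ is irrational, both terms can be recovered from this difference. The proof compares them by means of the indicator of

$$\mathcal S=\{3-\sqrt2/j-1/i:\ j\ge i\ge4\},$$

a function that does not depend on $n$.

### 3.3 No Uniform Bound for Arbitrary Functions

Fix an odd $n\ge3$, and let $X$ be uniform on $\{-3^{-1},\dots,-3^{-m}\}$. Consider a sample without ties, with median $-3^{-i}$ and maximum $-3^{-j}$. Every upper observation is closer to the median than every lower one, so $\hat\xi_n=3^{-i}-3^{-j}$. This value determines $j$, and hence the maximum. The probability of a tie vanishes as $m\to\infty$, which gives $\sup_F d^*(X_{(n)},\hat\xi_n)=1/4$.

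## 4 Conclusion

The asymptotic independence from the sample extremes anticipated in [1] holds for the MedianAD under every distribution. For the MAD, among non-degenerate distributions with finite mean, it characterises the domain of attraction of the normal law.

For the MedianAD and the coefficient $d$, the convergence is even uniform in the distribution. Its uniform rate is exactly $n^{-1/4}$, and among ranks $k=o(n)$ the uniformity extends precisely to $k=o(\sqrt n)$. We have not studied rates for the MAD or dependent observations.

# APPENDIX

Appendix A sets up the conditioning and estimates the conditional covariance. Appendix B proves the theorems. The constant $C$ may change from line to line. It is absolute in Appendices A and B.1, and may depend on $F$ afterwards.

## A Notation and Auxiliary Results

### A.1 Known Results

**(K1)** For order statistics of $m$ iid uniforms and $k<j$, the maximal correlation of $V_{(k)}$ and $V_{(j)}$ is $\sqrt{k(m+1-j)/(j(m+1-k))}$, see [19], [14]. By the Markov property, every event $H\in\sigma(V_{(k)})$ therefore satisfies

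$$\mathrm{Var}\,\mathbb P(H\mid V_{(j)},\dots,V_{(m)})\le k/j .$$

This bound is trivial for $k\ge j$.

**(K2)** A sum $S$ of independent Bernoulli variables with variance $s^2>0$ satisfies (see [15])

$$\sup_{j\in\mathbb Z}\big|s\,\mathbb P(S=j)-\phi((j-\mathbb ES)/s)\big|\le C/s .$$

**(K3)** The derivative of the standard bivariate normal distribution function with respect to its correlation is its density [16]. Hence, for correlation $\rho\in[0,1)$, the distribution function exceeds $\Phi(x)\Phi(y)$ by at most $\arcsin(\rho)/(2\pi)$, with equality at $x=y=0$.

### A.2 Conditioning on the Central Order Statistics

In the proofs for the MedianAD we may assume that $n$ is large and $k\le r$. Write $X_i=q(U_i)$ with iid uniform $U_i$, and set $U=U_{(r+1)}$ and $U'=U_{(n-r)}$.

The density of $U$ is at most $C\sqrt n$, and $2\sqrt n(U-1/2)$ is asymptotically standard normal. Moreover $n(U'-U)=O_P(1)$, and $(1-U')/(1-U)$ is independent of $U$. Put $L=\log^2n$, and call $\omega=(u,u')$ *typical* if

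$$|u-1/2|\le n^{-1/3}\quad\text{and}\quad n(u'-u)\le L .$$

By Hoeffding's inequality and the law of a uniform spacing, $(U,U')$ is typical with probability $1-O(1/n)$.

A subscript $\omega$ denotes conditioning on $(U,U')=\omega$. The sample median is then $z=(q(u)+q(u'))/2$. The $r$ lower and $r$ upper uniforms form independent uniform samples on $(0,u)$ and $(u',1)$. We write the upper ones as $1-(1-u')V_i$, with $V_1,\dots,V_r$ iid uniform on $(0,1)$.

For $H\in\sigma(M_{n,k})$ and any event $G$, the law of total covariance and (K1), applied to the $1-U_i$ with $j=r+1$, give

$$\big|\mathrm{Cov}(1_H,1_G)-\mathbb E\,\mathrm{Cov}_\omega(1_H,1_G)\big|\le\sqrt{2k/n}\,\sqrt{\mathrm{Var}\,\mathbb P_\omega(G)}.\tag{4}$$

Let $\mathcal F_j$ be generated by the lower sample and $V_{(j)},\dots,V_{(r)}$. Suppose that $G$ agrees with an event of $\mathcal F_j$ outside a set of $\mathbb P_\omega$-probability at most $\varepsilon$. With $v^2=\mathrm{Var}_\omega1_G$, we then have

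$$|\mathrm{Cov}_\omega(1_H,1_G)|\le\sqrt{k/j}\;v+\min(v,\varepsilon).\tag{5}$$

Indeed, split $1_H$ into $\mathbb P_\omega(H\mid\mathcal F_j)$ and a remainder. The first part is controlled by (K1). The remainder is bounded by 1 and is orthogonal to all bounded $\mathcal F_j$-measurable variables.

Unless stated otherwise, we now take $H=\{M_{n,k}\le x\}$ and $G=\{\hat\xi_n\le y\}$, with $y\ge0$. Define

$$t=1\wedge\frac{1-F(x)}{1-u'},\qquad \alpha=\frac{\big(u-F((z-y)-)\big)_+}{u},\qquad \beta=1\wedge\frac{1-F(z+y)}{1-u'},$$

and put $a=r\alpha$ and $b=r\beta$. Let $N=\#\{i:V_i<t\}$ and $B=\#\{i:V_i<\beta\}$. Let $A$ be the number of lower observations that are at least $z-y$. Under $\mathbb P_\omega$, the count $A$ is $\mathrm{Bin}(r,\alpha)$ and is independent of $(N,B)$. Almost surely,

$$H=\{N<k\},\qquad \{B\le A\}\subset G\subset\{B\le A+1\}.$$

To check the inclusions, suppose first that the central observations lie in $[z-y,z+y]$. This interval then contains $n-r+A-B$ observations, and $n-r$ equals $r+1$ or $r+2$. In the other case, $A=0$, $B=r$ and $G$ is empty.

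Set

$$c=\mathrm{Cov}_\omega(1_H,1_G),\qquad c_0=\mathrm{Cov}_\omega(1_H,1_{\{B\le A\}}),\qquad G'=G\setminus\{B\le A\}.$$

The events $H$, $G$ and $\{B\le A\}$ are increasing in each $V_i$, and $H$ does not involve the lower sample. Harris's inequality [10] states that increasing functions of independent variables are non-negatively correlated. Hence $c\ge0$ and $c_0\ge0$.

### A.3 The Conditional Covariance

**Lemma 5.** *For $G^*\in\{G,G'\}$,*

$$|\mathrm{Cov}_\omega(1_H,1_{G^*})|\le C\sqrt{\frac{k}{1+b}}\;(\mathrm{Var}_\omega1_{G^*})^{1/4}.$$

*Moreover,*

$$c\le C\sqrt{\frac{k}{1+b}}\;e^{-|\sqrt a-\sqrt b|/4}.\tag{6}$$

*Proof.* The first bound is trivial for $b\le2$. Otherwise take $j=\lceil b/2\rceil$. Chernoff's bound gives $\mathbb P_\omega(B<j)\le e^{-b/8}$.

On the event $\{B\ge j\}\in\mathcal F_j$, the field $\mathcal F_j$ determines $A$, $B$, all deviations $W_i\le y$, and the smallest deviation exceeding $y$. These determine $G$ and $G'$. Now apply (5), with $\min(v,e^{-b/8})\le\sqrt v\,e^{-b/16}$.

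For (6), let $\lambda=(1+a+b)^{-1/2}$. Since $e^{\pm\lambda}-1\le\pm\lambda+\lambda^2$, we have

$$\mathbb E_\omega e^{\pm\lambda(A-B)}\le e^{1\pm\lambda(a-b)}.$$

Apply Markov's inequality to $G$ if $a\le b$, and to its complement otherwise. This gives

$$\mathrm{Var}_\omega1_G\le e^{2-\lambda|a-b|}\le e^{3-|\sqrt a-\sqrt b|}.\qquad\square$$

Let $\pi_k(t)=k\,\mathbb P(\mathrm{Bin}(r,t)=k)$. This is largest at $t=k/r$. For $k=o(n)$, Stirling's formula gives $\pi_k(k/r)\sim\gamma_k$. The standard bounds on the relative entropy of two Bernoulli laws give

$$\exp\Big(-\frac{(rt-k)^2}{rt(1-t)}\Big)\le\frac{\pi_k(t)}{\pi_k(k/r)}\le\exp\Big(-\frac{(rt-k)^2}{2\max(rt,k)}\Big).$$

Thus $\pi_k(t)\sim\gamma_k$ if $rt-k=o(\sqrt k)$, while $\pi_k(t)=o(\sqrt k)$ if $|rt-k|/\sqrt k\to\infty$.

**Lemma 6.** *Consider any sequence of parameters with $k=o(n)$, $b\to\infty$, $a/b\to1$ and $\alpha,\beta\le3/4$. Put $s^2=a(1-\alpha)+b(1-\beta)$.*

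*(i) If $k=o(b)$, then*

$$c_0=\frac{(1-\beta)\,\pi_k(t)}{s}\,\phi\Big(\frac{a-b}{s}\Big)+o\big(\sqrt{k/b}\big).$$

*(ii) If $k\to\infty$ and $\beta\to0$, then*

$$c_0\le\frac1{2\pi}\arcsin\sqrt{\frac{1\wedge(k/b)}2}+o(1).$$

*Equality holds if also $\limsup k/b\le1$, $a-b=o(\sqrt b)$ and $rt-k=o(\sqrt k)$.*

*The same statements hold for $c$.*

*Proof.* By (K2), $\mathbb P_\omega(G')\le C/\sqrt b$. Thus $c-c_0=o(1)$, and Lemma 5 also gives $c-c_0=o(\sqrt{k/b})$. It suffices to treat $c_0$, and we may pass to subsequences.

(i) For $\rho\in[0,1]$, let $V_i^\rho$ equal $V_i$ with probability $\rho$ and an independent uniform otherwise, independently over $i$. The joint law of $(1_{\{V_i<t\}},1_{\{V_i^\rho<\beta\}})$ has derivative in $\rho$ equal to

$$(t\wedge\beta-t\beta)(\delta_{11}-\delta_{10}-\delta_{01}+\delta_{00}).$$

Let $N'$ and $B'_\rho$ be the sums of these two indicators over $i\le r-1$. Differentiating the product measure and integrating over $\rho$ gives

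$$c_0=r(t\wedge\beta-t\beta)\int_0^1\mathbb P_\omega(N'=k-1,\ B'_\rho=A)\,d\rho.\tag{7}$$

Note that $rt\,\mathbb P_\omega(N'=k-1)=\pi_k(t)$. Applying (K2) to $A$ yields $c_0\le C\pi_k(t)/\sqrt b$. If $|rt-k|/\sqrt b$ stays away from 0, then $\pi_k(t)=o(\sqrt k)$ and the claim follows.

We may therefore assume that $rt-k=o(\sqrt b)$, so that $t<\beta$ eventually. Given $N'=k-1$, the variable $B'_\rho$ is a sum of two independent binomials, with parameters

$$\big(k-1,\ \rho+(1-\rho)\beta\big)\quad\text{and}\quad\Big(r-k,\ \rho\frac{\beta-t}{1-t}+(1-\rho)\beta\Big).$$

Uniformly in $\rho$, its mean is $b+O(1+|rt-k|)$ and its variance is $b(1-\beta)+O(k+rt)$. Applying (K2) to $B'_\rho+(r-A)$ gives

$$\mathbb P_\omega(B'_\rho=A\mid N'=k-1)=s^{-1}\big(\phi((a-b)/s)+o(1)\big).$$

Inserting this in (7) proves (i).

(ii) If $|rt-k|/\sqrt k\to\infty$, Chebyshev's inequality gives $\mathrm{Var}_\omega1_H\to0$, so $c_0\to0$. Otherwise we may assume $rt\sim k$. By the central limit theorem, the standardised pair $(N,B-A)$ is asymptotically normal with correlation

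$$\frac{r(t\wedge\beta-t\beta)}{s\sqrt{rt(1-t)}}=\frac{k\wedge b}{\sqrt{2kb}}+o(1).$$

The bound follows from (K3). Under the additional assumptions, both standardised thresholds tend to 0, which gives equality. $\square$

Since the sequences in Lemma 6 are arbitrary, its conclusions hold uniformly, or in probability, whenever its hypotheses do.

## B Proofs of Section 2

### B.1 Proof of Theorem 1

Put $e_n=1\wedge(\sqrt k\,n^{-1/4})$ and $\delta=(k/n)^{1/3}$. Then $\sqrt{k/n}\le\delta=o(e_n)$. By (4), it suffices to study $\mathbb Ec$ up to errors $o(e_n)$.

**Part 1: Upper bound.** Let $F$, $x$ and $y$ vary arbitrarily with $n$. Call $\omega$ *active* if it is typical, $\beta\le\delta$ and $|\sqrt a-\sqrt b|\le L$. By (6), the other values of $\omega$ contribute at most

$$C\Big(n^{-1}+\sqrt{k/(n\delta)}+\sqrt k\,e^{-L/4}\Big)=O(\delta)$$

to $\mathbb Ec$. We may assume that the active set is not empty.

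*Step 1: Geometry of the active set.* Let $\omega_1$ and $\omega_2$ be active, and index the associated quantities accordingly. Since $F(z_1+y)\ge1-\delta>u_2'$, we have $z_2\le q(u_2')\le z_1+y$. Hence $z_2-y\le z_1\le q(u_1')$, and so

$$F((z_2-y)-)\le u_1'\le u_1+L/n .$$

Let $u_-$ and $u_+$ be the infimum and supremum of $u$ over the active set. It follows that, uniformly on this set,

$$a\ge(1-o(1))\big(n(u-u_-)-L\big)_+.\tag{8}$$

Set $w=n(u_+-u_-)$, and pass to a subsequence along which $w/\sqrt n\to\tau\in[0,\infty]$. Among intervals of a given length, the centred one has the largest standard normal probability. Therefore

$$\mathbb P((U,U')\text{ is active})\le2\Phi(\tau)-1+o(1).\tag{9}$$

*Step 2: The case $\tau=0$.* For active $\omega$ with $n(u-u_-)\ge16L^2$, inequality (8) and $\sqrt b\ge\sqrt a-L$ give $b\ge n(u-u_-)/C$. The density of $nU$ is at most $C/\sqrt n$. By (6), the active set thus contributes at most

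$$C\sqrt{k/n}\,\big(L^2+\sqrt w\big)=o(\sqrt k\,n^{-1/4}).$$

Its contribution is also $o(1)$ by (9), so it is $o(e_n)$.

*Step 3: The case $\tau>0$.* Discard the active $\omega$ with $u>u_+-2L/n$. They have probability $O(L/\sqrt n)=o(e_n)$.

Choose an active $\omega_2$ with $u_2>u_+-L/n$. By (8) and the definition of the active set, $b_2\ge(1-o(1))w$. Each remaining active $\omega$ has $u'<u_2$. Hence $z\le z_2$ and $1-F(z+y)\ge1-F(z_2+y)$. Uniformly over these $\omega$, we obtain

$$b\ge(1-o(1))w,\qquad a/b\to1,\qquad \alpha,\beta\to0.$$

If $k=o(\sqrt n)$, Lemma 6(i) and (9) give

$$\mathbb Ec\le\gamma_kn^{-1/4}\Big(\frac{2\Phi(\tau)-1}{\sqrt{4\pi\tau}}+o(1)\Big)\le(K+o(1))\gamma_kn^{-1/4}.$$

If $k/\sqrt n\to\kappa\in(0,\infty)$, Lemma 6(ii) and (9) give

$$\limsup\mathbb Ec\le\frac{2\Phi(\tau)-1}{2\pi}\arcsin\sqrt{\frac{1\wedge(\kappa/\tau)}2}\le\Psi(\kappa).$$

In both displays, the function of $\tau$ is read as 0 when $\tau=\infty$. If $\kappa=\infty$, Lemma 6(ii) gives the bound $\arcsin(1/\sqrt2)/(2\pi)=1/8$.

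**Part 2: Lower bound.** Use the density (1), with $y=1$ and $x=q(1-k/n)$. Set $\kappa=0$ in case (a). If $\kappa<\infty$, take $\ell=\tau/\sqrt n$ for a fixed positive $\tau\ge\kappa$. If $\kappa=\infty$, take $\ell=k/n$ and put $\tau=\infty$.

The event $\{F(1/n)\le U\le U'\le F(1)\}$ has probability tending to $2\Phi(\tau)-1$. On this event, $z\in[1/n,1]$ and $F(z)=(U+U')/2$. By (2), both $a$ and $b$ are then of the form

$$n\ell\big(1+O_P(n^{-1/2})\big)+O_P(1),$$

while $rt=k(1+O_P(n^{-1/2}))$. Hence $a-b=o_P(\sqrt b)$ and $rt-k=o_P(\sqrt k)$.

On the same event, Lemma 6 now gives

$$c=\frac{\gamma_k(1+o_P(1))}{\sqrt{4\pi n\ell}}\ \text{ in case (a)},\qquad c=\frac1{2\pi}\arcsin\sqrt{\frac{k}{2n\ell}}+o_P(1)\ \text{ in case (b)}.$$

Since $c\ge0$ everywhere, Fatou's lemma and optimisation over $\tau$ give the matching lower bounds. The densities (1) used here are unimodal and have bounded support. $\square$

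### B.2 Proof of Theorem 2

Write $\nu_-=q(1/2)$ and $\nu_+=q(1/2+)$, and let $x^*\le\infty$ be the upper endpoint of $F$. Call $\omega$ *$\eta$-central* if $|u-1/2|<\eta$, $|u'-1/2|<\eta$, and $u\le1/2<u'$ does not hold. For fixed $\eta>0$, the remaining values of $(U,U')$ have probability $O(n^{-1/2})$. Indeed, $U\le1/2<U'$ requires exactly $n/2$ of the uniforms to be at most $1/2$.

**Part (a).** *Step 1: A constraint on small counts.* We claim that some $\eta\in(0,1/10)$, depending only on $F$, has the following property. For every $y\ge0$ and every $\eta$-central $\omega$,

$$\alpha<\eta\ \text{ and }\ 0<\beta<\eta\quad\Longrightarrow\quad u>1/2\ \text{ and }\ F((z-y)-)=1/2.\tag{10}$$

Suppose not, and take a sequence of counterexamples with $\eta\to0$. Since $0<\beta\to0$, we have $z+y<x^*$, $z+y\to x^*$ and $F(x^*-)=1$. In particular $\nu_+<x^*$. Since $\alpha\to0$, we have $\liminf(z-y)\ge\nu_-$. Thus

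$$\nu_-+x^*\le\liminf2z\le\limsup2z\le2\nu_+ .$$

It follows that $z>\nu_-$ eventually. This forces $u'>1/2$, hence $u>1/2$ and $z\ge\nu_+$. Consequently

$$z-y=2z-(z+y)>2\nu_+-x^*\ge\nu_-,\qquad z-y\to2\nu_+-x^*<\nu_+ .$$

Since $F=1/2$ on $(\nu_-,\nu_+)$, the conclusion of (10) holds eventually. This is a contradiction.

*Step 2: Integration.* If $\beta=0$, then $G$ is certain and $c=0$. If $\beta\ge\eta/2$, or if $\beta<\eta/2$ and $\alpha\ge\eta$, then (6) gives $c\le C\sqrt{k/n}$. It remains to integrate over the $\eta$-central $\omega$ covered by (10).

Condition on $R=(1-U')/(1-U)$, which is independent of $U$. For $1/2<u<3/5$, define

$$g(u)=\sqrt{\frac{r(u-1/2)(1-u)}{u}},\qquad h(u)=\sqrt{\frac{r(1-F(z+y))}{R}} .$$

For fixed $R$, the median $z$ is non-decreasing in $u$, so $h$ is non-increasing. Also $(g^2)'\ge r/3$.

On the set under consideration, $g^2=a(1-u)$ and $h^2=b(1-u)$. Since $\sqrt{1+a}\le\sqrt{1+b}\,(1+|\sqrt a-\sqrt b|)$, inequality (6) gives

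$$c\le C\sqrt k\,(1+g^2)^{-1/2}e^{-|g-h|/8}.$$

Now use the density bound for $U$ and change variables from $u$ to $g$, noting that $du\le6g\,dg/r$. The contribution to $\mathbb E[c\mid R]$ is at most

$$C\sqrt{k/n}\int e^{-|g-h|/8}\,dg\le C\sqrt{k/n},$$

because $g-h$ increases at least as fast as $g$. Together with (4), this proves (a).

**Part (b).** Let $x$ and $y$ vary with $n$, and pass to a subsequence along which $\sqrt n(y-\xi)\to v\in[-\infty,\infty]$.

On the typical set, $z\to\nu$ uniformly. For large $n$ we therefore have $\beta\ge1/3$ if $y\le\xi$, and $\alpha\ge1/3$ if $y\ge\xi$. Use the first bound of Lemma 5 when $\beta\ge1/4$, and (6) otherwise. Uniformly on the typical set, this gives

$$c\le C\sqrt{k/n}\,\big((\mathrm{Var}_\omega1_G)^{1/4}+o(1)\big).\tag{11}$$

Let $f=F'(\nu+\xi)$. For finite $v$, differentiability and $z-\nu=O_P(n^{-1/2})$ give

$$\begin{aligned}\alpha&=\tfrac12-2f\,[(z-\nu)-(y-\xi)]+(U-\tfrac12)+o_P(n^{-1/2}),\\ \beta&=\tfrac12-2f\,[(z-\nu)+(y-\xi)]+(U-\tfrac12)+o_P(n^{-1/2}).\end{aligned}$$

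Thus $s/\sqrt n\to1/2$ and $(a-b)/s\to4fv$ in probability. By the central limit theorem, $\mathbb P_\omega(G)\to\Phi(4fv)$ in probability. Monotonicity in $y$ extends this last limit to $v=\pm\infty$. In all cases, the right side of (4) is therefore $o(\sqrt{k/n})$.

If $v=\pm\infty$, then $\mathbb Ec=o(\sqrt{k/n})$ by (11). If $v$ is finite, Lemma 6(i) gives

$$c=n^{-1/2}\pi_k(t)\phi(4fv)+o_P(\sqrt{k/n}).$$

By (11) and bounded convergence, $\mathbb Ec\le(1+o(1))\gamma_k/\sqrt{2\pi n}$. Equality holds for $y=\xi$ and $x=q(1-k/n)$, since then $v=0$ and $rt-k=o_P(\sqrt k)$. $\square$

### B.3 Proof of Theorem 3

**Part (a).** If $F$ has an atom at $x^*$, Markov's inequality for $1-U_{(n-k+1)}$ gives $\mathbb P(M_{n,k}\ne x^*)\le Ck/n$, which suffices.

Otherwise $\nu_+<x^*$, and we can choose $\eta\in(0,1/10)$ such that

$$\max\big(q(\tfrac12+\eta)-\nu_+,\ \nu_--q(\tfrac12-\eta)\big)<D:=q(1-\eta)-q(\tfrac12+\eta).$$

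Fix an $(\eta/2)$-central $\omega$ with $u\ne1/2$. Put $a_0=r|u-1/2|/u$ and $j=\lceil a_0/2\rceil$. Consider two groups of observations:

- Those with uniforms in $(u-|u-1/2|,\,u)$ have deviation less than $D$. Their number is binomial with mean $a_0$.
- Those with uniforms above $1-\eta$ have deviation at least $D$. Their number is binomial with mean at least $a_0$.

Outside a set of conditional probability at most $2e^{-a_0/8}$, both groups have at least $j$ members. In that case, at least $j+(n-2r)+(r-j+1)>n-r$ of $X_{(1)},\dots,X_{(n-j+1)}$ have deviation at most $X_{(n-j+1)}-z$. The $j-1$ largest observations have deviation at least this value. Deleting their deviations therefore changes neither $W_{(r+1)}$ nor $W_{(n-r)}$, so $\hat\xi_n$ agrees with an $\mathcal F_j$-measurable variable.

By (5), all $H\in\sigma(M_{n,k})$ and $G\in\sigma(\hat\xi_n)$ satisfy

$$|\mathrm{Cov}_\omega(1_H,1_G)|\le C\sqrt{k/a_0}\le C\sqrt k\,\big(n|u-1/2|\big)^{-1/2}.$$

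The density bound for $U$ gives $\mathbb E(n|U-1/2|)^{-1/2}\le Cn^{-1/4}$. The claim follows from (4).

**Part (b).** Take the distribution (3) and an odd $n$, so that $U=U'$. Let $G=\{\hat\xi_n\notin\mathcal S\}$ and $H=\{M_{n,k}\le x\}$, where $x$ is chosen with $1-F(x)=1/\lfloor n/k\rfloor$.

If $u\le1/2$, then $\hat\xi_n=0$ and the conditional covariance vanishes. The event $U>3/4$ has exponentially small probability.

In the remaining case, $1/(i+1)<u-1/2\le1/i$ for some $i\ge4$, and $z=1/i$. Let $A$ now count the positive lower observations, and let $B$ count the observations that are at least $3-\sqrt2/i$. These counts have the form used in Appendix A, with

$$\alpha=\frac{u-1/2}{u},\qquad \beta=\frac1{i(1-u)} .$$

The $r+1+A$ positive observations are all closer to $z$ than $-5$ is. If $X_{(n-A)}>2$, then $\hat\xi_n=X_{(n-A)}-1/i$. Otherwise $\hat\xi_n\le1/4$. By the irrationality of $\sqrt2$, we have $\hat\xi_n\in\mathcal S$ exactly when $X_{(n-A)}\ge3-\sqrt2/i$. Thus $G=\{B\le A\}$, and the conditional covariance is $c_0\ge0$.

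The event $2\le\sqrt n(U-1/2)\le3$ has probability bounded away from 0. Uniformly on this event and for $k\le\sqrt n$,

$$2+o(1)\le b/\sqrt n\le3+o(1),\qquad a-b=O(1),\qquad rt-k=O(k/\sqrt n)=o(\sqrt k).$$

Along any subsequence on which $k/\sqrt n$ converges, Lemma 6 bounds $c_0$ below on this event by a positive multiple of $\sqrt k\,n^{-1/4}$. Here we use part (i) if the limit is 0, and part (ii) otherwise. The error in (4) is $O(\sqrt{k/n})$, which is of smaller order. Since the sequence $k\le\sqrt n$ was arbitrary, (b) follows. $\square$

### B.4 Proof of Theorem 4

We may assume $\mathbb EX=0$. Put $\theta=\mathbb E|X|$ and $m_2(x)=\mathbb E[X^2;|X|\le x]$. Statement 1 is equivalent to

$$x^2\,\mathbb P(|X|>x)=o(m_2(x))\qquad(x\to\infty).\tag{12}$$

It implies $x\,\mathbb E[|X|;|X|>x]=o(m_2(x))$, as well as the existence of $\sigma_n\to\infty$ with $nm_2(\sigma_n)\sim\sigma_n^2$. See [8], Section XVII.5, and [4], Lemma 1. Statement 2 clearly implies statement 3.

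**Part 1: Statement 1 implies statement 2.** By reflection it suffices to treat $M_{n,k}$, and we may pass to subsequences. If $X$ takes only two values, $M_{n,k}$ equals the larger one with probability tending to 1. We exclude this case from now on.

*Step 1: The limit of the MAD.* Let $\tilde X=X1_{\{|X|\le\sigma_n\}}$. The tail conditions give

$$S_\pm:=\frac1{\sigma_n}\sum_i\big((X_i)_\pm-\theta/2\big)=\frac1{\sigma_n}\sum_i\big((\tilde X_i)_\pm-\mathbb E\tilde X_\pm\big)+o_P(1).$$

Lindeberg's condition holds because $n\mathbb P(|X|>\varepsilon\sigma_n)\to0$ for every $\varepsilon>0$. Along a subsequence, $(S_+,S_-)$ therefore converges to a centred normal vector $(Z_+,Z_-)$. If $\mathbb EX^2<\infty$, its covariance matrix is that of $(X_+,X_-)/\sqrt{\mathbb EX^2}$. Otherwise the matrix is diagonal with trace 1.

With $F_n$ the empirical distribution function, we have

$$\hat\theta_n=\frac1n\sum_i|X_i|+\int_0^{\bar X_n}(2F_n(v)-1)\,dv .$$

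By the Glivenko–Cantelli theorem, this yields the expansion of [17] in the form

$$\frac n{\sigma_n}(\hat\theta_n-\theta)=2\max_{p\in\{F(0-),F(0)\}}\big(pS_++(1-p)S_-\big)+o_P(1).\tag{13}$$

Both values of $p$ lie in $(0,1)$. Each variable $pZ_++(1-p)Z_-$ is non-degenerate: in the finite variance case, degeneracy would force $X$ to take at most two values. Hence (13) has a continuous limit law.

*Step 2: Factorisation.* Let $x$ vary with $n$, and put $w=1-F(x)$. Write $I=1_{\{X>x\}}$ and $J=\#\{i:X_i>x\}$, so that $\{M_{n,k}\le x\}=\{J<k\}$. We have $\mathbb P(J<k)\le k/(nw)$ and $\mathbb P(J\ge k)\le nw$. Thus only subsequences with $w\to0$ and $nw\to\lambda\in(0,\infty]$ need attention.

For $\eta>0$, set $D=\eta\sqrt{m_2(\sigma_n)/w}$, which tends to infinity. Then

$$\mathbb E[|\tilde X|I]\le Dw+\mathbb E[|X|;D<|X|\le\sigma_n]\le Dw+o\big(m_2(\sigma_n)/D\big).$$

Since $\eta$ is arbitrary, $\mathbb E[|\tilde X|I]=o\big(\sqrt{w\,m_2(\sigma_n)}\big)$.

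Let $\zeta$ be a fixed linear combination of $\tilde X_+/\sigma_n$ and $\tilde X_-/\sigma_n$, and let $v_n=v/\sqrt{nw}$ for a fixed $v$. Using $e^{iv_nI}=1+(e^{iv_n}-1)I$, we obtain

$$n\,\big|\mathbb Ee^{i\zeta+iv_nI}-\mathbb Ee^{i\zeta}\,\mathbb Ee^{iv_nI}\big|\le n|v_n|\big(\mathbb E[|\zeta|I]+w\,\mathbb E|\zeta|\big)\to0.$$

The joint characteristic function of $(S_+,S_-)$ and $(J-nw)/\sqrt{nw}$ therefore factorises in the limit. If $\lambda=\infty$, the standardised count has a normal limit. If $\lambda<\infty$, the integer variable $J$ has a Poisson limit. In either case, the continuity of the limit law of (13) gives

$$\sup_y\big|\mathrm{Cov}\big(1_{\{J<k\}},1_{\{\hat\theta_n\le y\}}\big)\big|\to0 .$$

Since the sequence $x$ was arbitrary, statement 2 follows.

**Part 2: Statement 3 implies statement 1.** Suppose that (12) fails. Then $m_2(x)\le Cx^2\mathbb P(|X|>x)$ along some sequence $x\to\infty$. After passing to a subsequence, and reflecting $X$ if necessary, we may also assume $\mathbb P(X>x)\ge\mathbb P(|X|>x)/2$.

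Fix a small $\varepsilon>0$ and take $n=\lfloor\varepsilon/\mathbb P(|X|>x)\rfloor$. Choose $\eta>0$ with $p_0:=\mathbb P(X<-\eta)>0$. The constants below do not depend on $\varepsilon$. Consider

$$T(x_1,\dots,x_n)=\sum_i|x_i-\bar x|=2\sum_i(\bar x-x_i)_+ ,$$

which is 2-Lipschitz in each coordinate. Let $\tilde T$ be its value at the truncated observations $\tilde X_i=X_i1_{\{|X_i|\le x\}}$. The Efron–Stein inequality [5] gives

$$\mathrm{Var}\,\tilde T\le4nm_2(x)\le C\varepsilon x^2 .$$

With $y=\mathbb E\tilde T+p_0x/2$, the union bound and Chebyshev's inequality give $\mathbb P(n\hat\theta_n>y)\le C\varepsilon$.

Let $T_0$ and $\bar x_0$ be the values of $T$ and of the mean at $(0,\tilde X_2,\dots,\tilde X_n)$. Then $|T_0-\tilde T|\le2|X_1|=o_P(x)$, and $\bar x_0\to0$ in probability. Consider the event, determined by $X_2,\dots,X_n$, on which:

- $|X_i|\le x$ for all $i\ge2$, and $|\bar x_0|<\eta$;
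- at least $3p_0n/4$ of $X_2,\dots,X_n$ lie below $-\eta$;
- $T_0\ge\mathbb E\tilde T-p_0x/2$.

Its probability is at least $1-C\varepsilon-o(1)$. If it occurs and $X_1>x$, then $\bar X_n>\bar x_0+x/n$. For large $x$, the second expression for $T$ then gives

$$n\hat\theta_n\ge T_0-2\eta+\tfrac32p_0x>y .$$

The $n$ events obtained by letting each index in turn play the role of index 1 are disjoint. Hence

$$\mathbb P(X_{(n)}>x,\ n\hat\theta_n>y)\ge n\mathbb P(X>x)\big(1-C\varepsilon-o(1)\big).$$

The product of the two marginal probabilities is at most $C\varepsilon\,n\mathbb P(X>x)$, and $\liminf n\mathbb P(X>x)\ge\varepsilon/2$. For small enough $\varepsilon$, we conclude that $\limsup_n d(X_{(n)},\hat\theta_n)\ge\varepsilon/4$. Thus statement 3 fails. $\square$
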